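# A Lévy inequality for the maximum of self-normalized sums without moment or symmetry conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\ldots$ be i.i.d. random variables with an arbitrary distribution, and let $S_n=\sum_{i=1}^nX_i$ and $V_n^2=\sum_{i=1}^nX_i^2$. We prove that
$$\mathsf P\Big(\max_{1\le k\le n}|S_k|\ge xV_n\Big)\le 2\,\mathsf P\big(|S_n|\ge (x-A)V_n\big),\qquad 0\le x\le \sqrt n/10,$$
where $A$ is an absolute constant. The shift cannot be smaller than $1$, but for $x\ge2$ it can be reduced to $A/x$ at the price of a factor $x^A$. When $S_n/V_n$ has a limit law that charges $(0,\infty)$ and is not concentrated on $\{-1,1\}$, we also find the limit of $\mathsf P(\max_{k\le n}S_k\ge xV_n)/\mathsf P(S_n\ge xV_n)$ as $x\to\infty$ with $x=o(\sqrt n)$. It equals $2$ in the normal case. In the other stable cases it can be smaller than $2$ or arbitrarily large.

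## 1. Introduction and main results

Let $X,X_1,X_2,\ldots$ be independent and identically distributed real random variables, and write
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad M_n=\max_{1\le k\le n}S_k,\qquad M_n^*=\max_{1\le k\le n}|S_k|.$$
The tails of $S_n/V_n$ can be studied with few moments or none. Shao [16] found the large deviation rate without any moment assumption, and the moderate deviation rate on stable domains of attraction. Jing, Shao and Zhou [9] extended the latter to the centered Feller class. Borovkov [1] gave exact large deviation asymptotics under non-degeneracy conditions. For normal approximation with relative error, see Jing, Shao and Wang [8].

The corresponding results for the maximum need more than two moments. If $\mathsf EX=0$ and $0<\mathsf E|X|^{2+r}<\infty$ with $0<r\le1$, then Liu, Shao and Wang [12] showed that
$$\frac{\mathsf P(M_n\ge xV_n)}{1-\Phi(x)}\to2\qquad\text{uniformly in }0\le x\le o(n^{r/(4+2r)}).\tag{1.1}$$
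This improved the fourth moment theorem of Hu, Shao and Wang [7]. The sharp error in (1.1) was recently obtained by Liu, Shao, Shi and Xu [11]. For laws attracted to a non-normal stable law, Csörgő and Hu [4] proved a functional limit theorem, which concerns fixed $x$.

Symmetry can take the place of moments. If $X$ is symmetric, Lévy's inequality applied conditionally on $|X_1|,\ldots,|X_n|$ gives
$$\mathsf P(M_n^*\ge xV_n)\le2\,\mathsf P(|S_n|\ge xV_n).\tag{1.2}$$
Exponential bounds in this case are given by Fan [5]. For a non-random threshold, identical distribution is enough: Montgomery-Smith [14] proved that $\mathsf P(M_n^*>y)\le9\,\mathsf P(|S_n|>y/30)$.

Such arguments do not carry over to the threshold $xV_n$. This threshold depends on the steps after the crossing, and requiring $V_n$ to be small gives those steps a drift that can have either sign. Moreover, the loss of a constant factor in $x$ would change the exponential order of the tail.

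Our main result is that (1.2) nevertheless holds for every distribution, up to a bounded shift.

**Theorem 1.** *There is an absolute constant $A$ such that, for every distribution of $X$, every $n\ge1$ and all $0\le x\le\sqrt n/10$,*
$$\mathsf P(M_n^*\ge xV_n)\le2\,\mathsf P\big(|S_n|\ge(x-A)V_n\big).\tag{1.3}$$

We deduce Theorem 1 from the following inequality. Its shift changes a Gaussian tail only by a bounded factor.

**Theorem 2.** *There is an absolute constant $A$ such that, for every distribution of $X$, every $n\ge 1$ and all $2\le x\le\sqrt n/10$,*
$$\mathsf P(M_n^*\ge xV_n)\le x^A\,\mathsf P\big(|S_n|\ge(x-A/x)V_n\big).\tag{1.4}$$

Since $M_n^*\ge|S_n|$, these theorems reduce the tail of the maximum to that of the sum in the stated range. Every two-sided tail estimate for $S_n/V_n$, or for Student's statistic, yields one for the maximum. The law of $X$ may depend on $n$ and $x$.

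**Remark 1.** (a) *No shift $a\in[0,1)$ is possible in (1.3), whatever constant replaces $2$. The factor $x^A$ in (1.4) cannot be replaced by $o(x)$.* Fix a large $x$, and put $y=x+(1-a)/2$ and $\Lambda=(x-1)^2/10$. Let $X=-n/y$ with probability $\Lambda/n$, and $X=1$ otherwise. As $n\to\infty$, the number $N$ of negative terms becomes Poisson with mean $\Lambda$. For $N\ge1$ we have $S_n/V_n\to(y-N)/\sqrt N<x-a$. So $|S_n|\ge(x-a)V_n$ requires $N=0$ or $N\ge10\Lambda$, which has limiting probability at most $2e^{-\Lambda}$. On the other hand, a single negative term arriving after time $nx/y$ gives $\liminf_n\mathsf P(M_n\ge xV_n)\ge\Lambda e^{-\Lambda}(1-x/y)$. The ratio of these two bounds is of order $x$.

(b) *The absolute values are needed.* Let $X$ be $N(-2x/\sqrt n,1)$ and let $n\to\infty$. Then $\mathsf P(S_n\ge(x-A)V_n)\to1-\Phi(3x-A)$, whereas $\mathsf P(S_{[n/2]}\ge xV_n)\to1-\Phi(\sqrt8\,x)$.

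(c) *Identical distribution is needed.* Take $n$ even, $X_i=1$ for $i\le n/2$ and $X_i=-1$ for $i>n/2$.

(d) We do not know whether the restriction $x\le\sqrt n/10$ can be removed.

We next determine what replaces the factor $2$ in (1.1) when the variance is infinite. Assume only that
$$S_n/V_n\to_DT,\qquad\mathsf P(|T|=1)<1.\tag{1.5}$$
By Chistyakov and Götze [3] (see also [4, Lemma 3.1 and Theorem 2.1]), this holds if and only if $S_n/a_n\to_DY_1$ for some $a_n>0$, where $Y$ is a non-degenerate strictly stable Lévy process of index $\alpha\in(0,2]$. In that case $T=_DY_1/[Y]_1^{1/2}$, where $[Y]$ is the quadratic variation. This is the limit law of Logan, Mallows, Rice and Shepp [13].

Put $\Psi(s,\lambda)=\log\mathsf E\exp(sY_1-\lambda[Y]_1)$. The function $\Psi(\cdot,1/2)$ is strictly convex and negative at $0$. It has a unique positive zero $\tau$ if $\mathsf P(T>0)>0$, and a unique negative zero $-\tau_-$ if $\mathsf P(T<0)>0$. The number $\tau^2/2$ is the moderate deviation rate found in [16]. With $T^-=\max(-T,0)$, define
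$$K=\exp\Big\{\alpha\,\mathsf E\int_0^\infty e^{-v^2/2}\big(1-e^{-\tau vT^-}\big)\frac{dv}v\Big\}.\tag{1.6}$$

**Theorem 3.** *Assume (1.5) and $\mathsf P(T>0)>0$. If $x\to\infty$ and $x=o(\sqrt n)$, then*
$$\frac{\mathsf P(M_n\ge xV_n)}{\mathsf P(S_n\ge xV_n)}\to K.\tag{1.7}$$
*Suppose also that $\mathsf P(T<0)>0$. Then $K\le1+\tau/\tau_-$, with equality if and only if $Y$ has no negative jumps, and*
$$\mathsf P(M_n^*\ge xV_n)\le(2+o(1))\,\mathsf P(|S_n|\ge xV_n).\tag{1.8}$$

**Remark 2.** For $\alpha=2$ we have $\tau=\tau_-=1$ and $K=2$. If $Y$ is symmetric and $\alpha<2$, then $1<K<2$. If $1<\alpha<2$ and $Y$ has no negative jumps, then $\Psi(s,1/2)$ is a positive multiple of
$$\int_0^\infty(e^{sy-y^2/2}-1-sy)y^{-1-\alpha}\,dy=-\frac s{\alpha-1}+O(1)\qquad(\alpha\downarrow1,\ s\text{ fixed}).$$
Hence $\tau\to\infty$, $\tau_-\to0$ and $K\to\infty$ as $\alpha\downarrow1$, although $\mathsf EX=0$.

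Section 2 reduces the theorems to three propositions, which are proved in Sections 3–5. Absolute constants are denoted by $A,A_0,A_1,\ldots$; only $A$ may change from line to line. The positive constants $c,C$, used for Theorem 3, may depend on the law of $X$.

## 2. Proofs of theorems

**Proof of Theorem 1.** Let $s_1,\ldots,s_n$ be the partial sums, in uniformly random order, of $n$ fixed numbers whose squares add up to $1$. We claim that if $y>0$ and $s_n\le y$, then
$$\mathsf P\Big(\max_ks_k\ge y+2j\Big)\le(4/y)^{j/2}\,\mathsf P\Big(\max_ks_k\ge y\Big),\qquad j=1,2,\ldots.\tag{2.1}$$

By iteration it is enough to treat $j=1$. On $\{\max_ks_k\ge y\}$, let $N$ be the last index with $s_N\ge y$. Then $y\le s_N\le y+1$. Given $N$ and the terms after position $N$, the first $N$ terms are in uniformly random order. Under this conditioning, $d_k=s_{N-k}-s_N$ (with $s_0=0$) has mean at most $-ky/N$ and variance at most $k/N$. Using $(u-v)^+\le u^2/(4v)$ for $v>0$, we get
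$$\mathsf Ed_k^+\le\min\{(k/N)^{1/2},(4y)^{-1}\}\le(k/N)^{1/4}(4y)^{-1/2}.$$
The Kac–Spitzer formula for randomly permuted increments [17] now gives
$$\mathsf E\max_{0\le k\le N}d_k=\sum_{k=1}^N\frac{\mathsf Ed_k^+}k\le\frac2{\sqrt y}.$$
Since $\max_ks_k\ge y+2$ forces $\max_kd_k\ge1$, Markov's inequality proves (2.1).

Let $A_0$ be the constant in Theorem 2, fix an integer $j\ge4A_0+4$, and put $y=x-2j$. If $y<\max(16,A_0)$, then (1.3) is trivial for large $A$. Otherwise, condition on the unordered sample and apply (2.1) to the numbers $X_i/V_n$ and to their negatives. Together with Theorem 2, this gives
$$\mathsf P(M_n^*\ge xV_n,\ |S_n|<yV_n)\le2y^{-j/4}\,\mathsf P(M_n^*\ge yV_n)\le\frac2y\,\mathsf P\big(|S_n|\ge(y-1)V_n\big).$$
Adding $\mathsf P(|S_n|\ge yV_n)$ proves (1.3). ∎

**Proof of Theorem 2.** It suffices to find absolute constants $A,A_1,m_0$ such that
$$\mathsf P\big(M_n^*\ge\sqrt{m+1}\,V_n\big)\le m^Ap,\qquad p:=\mathsf P\big(S_n^2\ge(m-A_1)V_n^2\big),\tag{2.2}$$
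whenever $m_0\le m\le n/100$ and $X$ has an everywhere positive density. Indeed, for general $X$, take $m=x^2-2$, add independent $N(0,\varepsilon)$ variables to the $X_i$, and let $\varepsilon\to0$. Fatou's lemma gives $\mathsf P(M_n^*\ge xV_n,V_n>0)\le m^Ap$, and $\mathsf P(V_n=0)\le p$. This proves (1.4) for large $x$. For bounded $x$ it is trivial once $A$ is large.

For $s\in\mathbb R$ and $\lambda>0$, set
$$\psi(s,\lambda)=n\log\mathsf Ee^{sX-\lambda X^2},\qquad d\mathsf P_{s,\lambda}=e^{sS_n-\lambda V_n^2-\psi(s,\lambda)}\,d\mathsf P,$$
and put $\psi(0,0)=0$. Following Shao [16], we linearize by means of
$$W_b=2bS_n-b^2V_n^2=n-\sum_{i=1}^n(1-bX_i)^2\le S_n^2/V_n^2,\qquad b\ne0.$$

Feige [6] proved that, with probability at least $1/13$, a sum of independent nonnegative variables with means at most $1$ is less than its mean plus $1$. Hence, under any i.i.d. law,
$$\mathsf EW_b\ge0\quad\Longrightarrow\quad\mathsf P(W_b\ge\mathsf EW_b-1)\ge1/13.\tag{2.3}$$
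If $\mathsf EW_b\ge m$ for some $b$, then $p\ge1/13$ and (2.2) holds. We therefore assume that $\mathsf EW_b<m$ for all $b$.

Abbreviate $\psi_1=\psi(2\theta b,\theta b^2)$ and $\psi_0=\psi(0,\theta b^2)$, and define
$$I(t,b)=\sup_{\theta\ge0}\{\theta m-t\psi_1-(1-t)\psi_0\},\qquad0\le t\le1,\ b\ne0.$$
This function is nonnegative and lower semicontinuous. For fixed $\theta>0$, both $\psi_0$ and $\psi_1$ tend to $0$ as $b\to0$, and to $-\infty$ as $|b|\to\infty$. So $I(t,b)\to\infty$ in both limits, uniformly in $t$.

Because the density is positive, $\psi_0$ and $\psi_1-n\theta$ tend to $-\infty$ and are $o(\theta)$ as $\theta\to\infty$. Thus $I(t,b)=\infty$ for $tn\le m$. For $tn>m$, the expression in braces is strictly concave in $\theta$, has positive right derivative at $0$, and tends to $-\infty$. It then has a unique maximizer $\theta(t,b)>0$, and $I$ is smooth there by the implicit function theorem.

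For $\kappa\in\{0,1\}$ and $b_0\ne0$, the function $I(t,b)+\kappa\big|\log|b/b_0|\big|$ attains its minimum. Every minimizer satisfies
$$I(t,b)\le I(t',b')+\kappa\big|\log|b'/b|\big|\qquad\text{for all }(t',b').\tag{2.4}$$
Since $\partial I/\partial t=\psi_0-\psi_1$, at such a point, with $\theta=\theta(t,b)$,
$$\psi_1\ge\psi_0,\qquad\psi_1=\psi_0\ \text{ if }t<1,\qquad I(t,b)=\theta m-\psi_1.\tag{2.5}$$

**Proposition 1.** *Under the preceding assumptions, suppose that $(t,b)$ satisfies (2.4) and that $\theta(t,b)\ge\kappa m^{-1}\log m$. Then $t=1$ and*
$$e^{-I(t,b)}\le m^A\,\mathsf P(W_b\ge m-A_1,\ \kappa W_b\le m^2).\tag{2.6}$$

The parameter $t$ is the fraction of time that the walk spends climbing, and the heart of the matter is that $t=1$. If it paid to stop early, the remaining steps would drift in the opposite direction. This drift would be strong enough to make a deviation of $S_n$ of the opposite sign cheaper still. The penalty in (2.4), in the spirit of Ekeland's variational principle, allows us to sum over the possible scales of $V_n$.

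Let $I_0=\min I$. The case $\kappa=0$ gives $e^{-I_0}\le m^Ap$. We may therefore assume that $m^2e^{-I_0}<1$, and define $v$ by $\mathsf P(V_n^2\le v)=m^2e^{-I_0}$.

Let $\mathcal B$ be the set of numbers $b_0=\pm\{(m+2)/(m+1)\}^{j/2}$, $j\in\mathbb Z$, with $b_0^2\le(m+2)/v$. Put
$$E(b_0)=\Big\{m+1\le b_0^2V_n^2\le m+2,\ \max_kb_0S_k\ge m+1\Big\}.$$
Then
$$\mathsf P\big(M_n^*\ge\sqrt{m+1}\,V_n\big)\le m^2e^{-I_0}+\sum_{b_0\in\mathcal B}\mathsf P(E(b_0)).\tag{2.7}$$

Fix $\theta>0$ and evaluate $\psi_0,\psi_1$ at $(\theta,b_0)$. Under $\mathsf P_{0,\theta b_0^2}$, the sequence $\exp\{2\theta b_0S_k-k(\psi_1-\psi_0)/n\}$ is a martingale with mean one. Doob's inequality gives
$$\mathsf P(E(b_0))\le e^{\theta(m+2)+\psi_0}\,e^{-2\theta(m+1)+(\psi_1-\psi_0)^+}=e^{-\theta m+\max(\psi_0,\psi_1)}.$$
By the minimax theorem, the infimum over $\theta$ is $\exp\{-\min_tI(t,b_0)\}$. Attach to each $b_0$ a minimizer $(t,b)$ of the penalized problem with $\kappa=1$, and now let $\theta=\theta(t,b)$. We obtain
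$$\mathsf P(E(b_0))\le\exp\big\{-I(t,b)-\big|\log|b/b_0|\big|\big\}.\tag{2.8}$$

First consider the $b_0$ for which $\theta<m^{-1}\log m$. By (2.5),
$$\mathsf P(b^2V_n^2\le m)\le e^{\theta m+\psi(0,\theta b^2)}\le e^{2\theta m-I(t,b)}\le m^2e^{-I_0},$$
so $m/b^2\le v$. Hence (2.8) is at most $e^{-I_0}|b_0|\sqrt{v/m}$. Summing the geometric series, we see that these $b_0$ contribute at most $Ame^{-I_0}$ to (2.7).

By (2.6) and (2.8), the remaining $b_0$ contribute at most
$$m^A\,\mathsf E\sum_{b_0}e^{-|\log|b/b_0||}\,\mathbf 1\{m-A_1\le W_b\le m^2\}.$$
If the indicator equals one, then $S_n^2\ge(m-A_1)V_n^2$ and $W_b=|b|(2|S_n|-|b|V_n^2)$. Consequently, either $|S_n|\le|b|V_n^2\le2|S_n|$ or $m/4\le|bS_n|\le m^2$. So $\log|b|$ lies in one of two intervals of length at most $\log(4m)$ that depend only on the sample. The points $\log|b_0|$ have spacing of order $1/m$. The last expectation is therefore at most $Apm\log m$, and (2.2) follows. ∎

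**Proof of Theorem 3.** Put $m=x^2$ and $N=n/m$, so that $m,N\to\infty$. All events in the theorem are scale invariant, so we may replace $X$ by $X/a_{[N]}$. The classical convergence criterion for triangular arrays [10, Chapter 15] shows that $N\mathsf E(e^{sX-\lambda X^2}-1)$ is locally bounded on $\{(s,\lambda)\in\mathbb C^2:\operatorname{Re}\lambda>0\}$ and converges there to
$$\Psi(s,\lambda)=d_0s+\sigma_0^2(s^2/2-\lambda)+\int\big(e^{sy-\lambda y^2}-1-sy\mathbf 1\{|y|\le1\}\big)\,\nu(dy).$$
Here $(d_0,\sigma_0^2,\nu)$ is the triplet of $Y$. By Vitali's theorem,
$$\psi/m\to\Psi\quad\text{locally uniformly, together with all derivatives.}\tag{2.9}$$
Strict stability gives $\Psi(bs,b^2\lambda)=b^\alpha\Psi(s,\lambda)$ for $b>0$.

Let $\beta=\tau^2/2$ and $g(\theta)=\Psi(2\theta,\theta)=(2\theta)^{\alpha/2}\Psi(\sqrt{2\theta},1/2)$. Then $g(\beta)=0$ and $g'(\beta)>0$. Multiplying $a_n$ by a constant, we may assume that $g'(\beta)=1$. By (2.9),
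$$G_n(\theta,b):=\theta-\psi(2\theta b,\theta b^2)/m\to\theta-b^\alpha g(\theta),\qquad\theta,b>0.$$
The limit has a critical point at $(\beta,1)$, with Hessian determinant $-\alpha^2\neq0$. So $G_n$ has critical points $(\theta_n,b_n)\to(\beta,1)$. Replacing $X$ by $b_nX$ preserves (2.9) and makes $b_n=1$.

Put $J=mG_n(\theta_n,1)\sim\beta m$ and $\tilde{\mathsf P}=\mathsf P_{2\theta_n,\theta_n}$. The critical point equations say that $\tilde{\mathsf E}S_n=\tilde{\mathsf E}V_n^2=m$. Define
$$W=W_1-m,\qquad Z=V_n-x,\qquad M_n'=\max_{n/2\le k\le n}S_k,\qquad R=M_n'-S_n.$$
Then
$$d\mathsf P=e^{-J-\theta_nW}d\tilde{\mathsf P},\qquad2(S_n-xV_n)=W+Z^2.\tag{2.10}$$

Let $\tilde Y$ be the Lévy process with $\mathsf P(\tilde Y_u\in dy)=\mathsf E[e^{2\beta Y_u-\beta[Y]_u};Y_u\in dy]$. By (2.9), $\mathsf E\tilde Y_1=1$, so $R_\infty=-\inf_{u\ge0}\tilde Y_u$ is finite.

**Proposition 2.** *We have $\sup_w\tilde{\mathsf P}(w\le W\le w+1)\le C/x$. Moreover, there are $c_0>0$ and a centered, possibly degenerate, normal law $\gamma$ such that, vaguely on $\mathbb R^3$,*
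$$x\,\tilde{\mathsf P}(W\in dw,Z\in dz,R\in dr)\to c_0\,dw\,\gamma(dz)\,\mathsf P(R_\infty\in dr).$$

**Proposition 3.** *Let $E_L=\{M_n'\ge xV_n,\ |Z|\le L,\ R\le L\}$. Then*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ xe^J\,\mathsf P\big(\{M_n\ge xV_n\}\setminus E_L\big)=0.$$

If $L>0$ is not an atom of $R_\infty$, then (2.10) and Proposition 2 give
$$xe^J\,\mathsf P(E_L)\to\frac{c_0}\beta\int_{-L}^Le^{\beta z^2}\gamma(dz)\ \mathsf E[e^{2\beta R_\infty};R_\infty\le L],$$
$$xe^J\,\mathsf P(E_L,\ S_n\ge xV_n)\to\frac{c_0}\beta\int_{-L}^Le^{\beta z^2}\gamma(dz)\ \mathsf P(R_\infty\le L).$$
By Proposition 3, these limits stay bounded as $L\to\infty$. It follows that both probabilities in (1.7) are of exact order $x^{-1}e^{-J}$, and that their ratio tends to $\mathsf Ee^{2\beta R_\infty}$.

By the Wiener–Hopf factorization [15, Theorem 48.1], $R_\infty$ is infinitely divisible with zero drift and Lévy measure $\int_0^\infty u^{-1}\mathsf P(-\tilde Y_u\in\cdot\,)\,du$ on $(0,\infty)$. Hence
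$$\log\mathsf Ee^{2\beta R_\infty}=\int_0^\infty\mathsf E\big[e^{-\beta[Y]_u}(1-e^{2\beta Y_u});Y_u<0\big]\frac{du}u.$$
Use $(Y_u,[Y]_u)=_D(u^{1/\alpha}Y_1,u^{2/\alpha}[Y]_1)$ and substitute $v=\tau u^{1/\alpha}[Y]_1^{1/2}$. The integral becomes $\log K$, which proves (1.7).

Now suppose that $\mathsf P(T<0)>0$, and put $\rho=\tau^2+\tau\tau_-$. Since $\Psi(-\tau\tau_-,\beta)=0$, the process $e^{-\rho\tilde Y_u}$ is a martingale, and it tends to $0$. Stopping at the first passage below $-r$ gives $\mathsf P(R_\infty>r)\le e^{-\rho r}$. Equality holds if there are no negative jumps. Otherwise there is an overshoot with positive probability, and the inequality is strict. The assertion about $K$ follows from
$$K=1+\tau^2\int_0^\infty e^{\tau^2r}\,\mathsf P(R_\infty>r)\,dr.$$

Finally, apply these results to both $X$ and $-X$. If $\tau=\tau_-$, both constants are at most $2$. If $\tau<\tau_-$, then $K<2$, and the negative side is negligible because $J\sim\tau^2x^2/2$. The case $\tau>\tau_-$ is symmetric. Since $\mathsf P(V_n=0)=\mathsf P(X=0)^n$ is also negligible, (1.8) follows. ∎

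## 3. Proof of Proposition 1

Replacing $X$ by $bX$, we may assume that $b=1$. Write $I=I(t,1)$ and $\theta=\theta(t,1)$. Throughout, $m_0$ is taken sufficiently large.

Put $\mu=\mu(s,\lambda)=\mathsf E_{s,\lambda}S_n$ and $q=q(s,\lambda)=\mathsf E_{s,\lambda}V_n^2$. Call $(s,\lambda)$ *admissible* if $\mu^2\ge mq$. In that case $\mathsf E_{s,\lambda}W_{b'}\ge m$ whenever $b'$ has the sign of $\mu$ and $m/|\mu|\le|b'|\le\sqrt{m/q}$. Jensen's inequality under $\mathsf P_{s,\lambda}$ then gives $I(1,b')\le s\mu-\lambda q-\psi(s,\lambda)$. Choose $|b'|$ as close to $1$ as possible. By (2.4), every admissible point satisfies
$$I\le s\mu-\lambda q-\psi(s,\lambda)+\kappa\Delta,\qquad\Delta:=\log^+\frac m{|\mu|}+\frac12\log^+\frac qm\le\frac12\Big|\log\frac qm\Big|.\tag{3.1}$$

For fixed $\lambda$, let
$$f(s)=\psi(s,\lambda)-\psi(0,\lambda),\qquad F(s)=n(e^{f(s)/n}-1)=n\,\mathsf E_{0,\lambda}(e^{sX}-1).$$
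Then $f\le F$, $f'=\mu$ and $f''=q-\mu^2/n$. The function $F''=qe^{f/n}$ is convex. At an inadmissible point, $f''\ge0.99f'^2/m$, because $m\le n/100$. Therefore, if $f'\ne0$ on $[s_1,s_2]$ and no interior point is admissible,
$$\frac1{f'(s_1)}-\frac1{f'(s_2)}\ge\frac{0.99(s_2-s_1)}m.\tag{3.2}$$
Since $f'(s)$ has the sign of $s$ for large $|s|$, it follows that each half-line contains admissible points.

**Lemma 1.** *Let $q_0=q(0,\lambda)$, and suppose that $\lambda q_0\ge0.99m$. Then*
$$I\le-\psi(0,\lambda)+6m+\kappa\big(1+\tfrac12|\log\lambda|\big).$$
*The term $6m$ can be omitted if $f'(0)\le0$ and $F''\ge q_0$ on $(-\infty,0]$.*

**Proof.** By convexity, $F''\ge F''(0)=q_0$ on at least one half-line. As (3.1) is invariant under $X\mapsto-X$, we may take it to be $(-\infty,0]$. Let $\iota=\mathbf 1\{f'(0)>0\}$. Let $-r$ be the largest admissible point in $(-\infty,0]$, and put $w=r\sqrt{q_0/m}$.

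Suppose that $r>0$. Then $|f'(0)|\le\sqrt{mq_0}$, so
$$F\big(-u\sqrt{m/q_0}\big)\ge m(u^2/2-\iota u),\qquad u\ge0.$$
By (3.2), $-f'(s)\le m/\{0.99(r+s)\}$ on $(-r,0]$. Thus $f(-r/2)\le0.71m$ and $F(-r/2)\le m$. Taking $u=w/2$ gives $w<6$. Taking $u=w$ and using $m/n\le0.01$ gives
$$f(-r)\ge n\log\Big(1+\frac mn\Big(\frac{w^2}2-\iota w\Big)\Big)\ge m(0.45w^2-1.1\iota w)\ge-\iota m.\tag{3.3}$$
This also holds when $r=0$.

Now evaluate all quantities at $s=-r$. Either $r=0$ or $\mu^2=mq$, so
$$s\mu\le r\sqrt{mq}\le\frac34\lambda q+\frac{mr^2}{3\lambda}\le\frac34\lambda q+0.34mw^2.$$
Apply (3.3) to the two parts of $f=0.8f+0.2f$ to obtain
$$s\mu-\lambda q-f\le6\iota m-0.2f^+-\lambda q/4.$$
Finally, $\lambda q/m\ge0.99e^{-f^+/n}$, and hence
$$\Delta\le\tfrac12|\log\lambda|+\tfrac12|\log(\lambda q/m)|\le\tfrac12|\log\lambda|+1+0.2f^++\lambda q/4.$$
The lemma follows from (3.1). ∎

Put $\mu_1=\mu(2\theta,\theta)$, $q_1=q(2\theta,\theta)$ and $q_0=q(0,\theta)$. Let $\bar\mu=t\mu_1$ and $\bar q=tq_1+(1-t)q_0$. The optimality of $\theta$, and (2.4) with $b'\to1$, give
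$$2\bar\mu-\bar q=m,\qquad2\theta|\bar\mu-\bar q|\le\kappa.\tag{3.4}$$
So $\bar\mu$ and $\bar q$ both lie within $m/\log m$ of $m$, and $\bar\mu^2-m\bar q=(\bar\mu-m)^2\ge0$. In particular,
$$\mu_1\ge0.99m,\qquad\mu_1\ge0.99q_1,\qquad\mu_1^2\ge mq_1.\tag{3.5}$$

**Lemma 2.** *We have $t=1$.*

**Proof.** Suppose that $t<1$, and take $\lambda=\theta$. By (2.5),
$$I=\theta m-\psi(0,\theta),\qquad F(0)=F(2\theta)=0.$$
Thus $F'(2\theta)=\mu_1$, $F''(2\theta)=q_1$, and $d:=-f'(0)>0$. The convexity of $F''$ gives
$$2\theta\mu_1=\int_0^{2\theta}sF''(s)\,ds\le2\theta^2\max(q_0,q_1).\tag{3.6}$$

*Case 1: $q_0\ge q_1$.* Here $\theta q_0\ge0.99m$, and $F''\ge q_0$ on $(-\infty,0]$ by convexity. Lemma 1 gives $\theta m\le\kappa(1+\frac12|\log\theta|)$. This is impossible, since $\theta>0$ and $\theta m\ge\kappa\log m$.

*Case 2: $q_0<q_1$.* Now $F''\le q_1$ on $[0,2\theta]$, and $\theta\ge\mu_1/q_1\ge0.99$ by (3.6). We claim that
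$$f(\theta)\le F(\theta)\le-\frac{\mu_1^2}{2q_1}\le-\frac m2.\tag{3.7}$$
If $F'(\theta)\ge0$, integrate the bound $F'(2\theta-u)\ge(\mu_1-q_1u)^+$ over $0\le u\le\theta$. If $F'(\theta)<0$, use the Cauchy–Schwarz inequality, as in the Chapman–Robbins bound:
$$\mu_1^2\le\big\{n\,\mathsf E_{0,\theta}Xe^{\theta X}(e^{\theta X}-1)\big\}^2\le q_1\,n\,\mathsf E_{0,\theta}(e^{\theta X}-1)^2=-2q_1F(\theta).$$
This proves (3.7).

Suppose first that $\theta d\le0.55m$. Then $f\ge-0.275m$ on $[0,\theta/2]$. By convexity and (3.7), $f'(\theta/2)\le-0.45m/\theta$. So
$$0.45\le-\theta f'(s)/m\le0.55,\qquad0\le s\le\theta/2.$$
Since $1/0.45-1/0.55<0.99/2$, inequality (3.2) fails on this interval. The interval therefore contains an admissible point. At that point $s\mu\le0$ and $q\le\mu^2/m<m$. Hence (3.1) gives $\theta m\le0.275m+\log(3\theta)$, which is impossible because $\theta\ge0.99$.

Suppose next that $\theta d>0.55m$. Let $-r$ be the largest admissible point in $(-\infty,0]$. By (3.2), $r\le m/(0.99d)\le1.84\theta$. At $s=-r$ we have $f\ge0$, $|\mu|\ge d$ and $s\mu\le r\sqrt{mq}$. Also,
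$$\Delta\le\log(2\theta)+q/m\le\log(2\theta)+0.1\theta q.$$
Hence (3.1) gives
$$\theta m\le1.84\theta\sqrt{mq}-0.9\theta q+\log(2\theta)\le0.95\theta m+\log(2\theta),$$
which is again impossible. ∎

Write $\hat{\mathsf P}=\mathsf P_{2\theta,\theta}$. By Lemma 2 and (3.4), $\hat{\mathsf E}W_1=m$ and $\mu_1,q_1\le1.5m$. The next lemma shows that optimality also supplies the moments that we have not assumed.

**Lemma 3.** *Let $L=64(1+\theta^{-1}\log m)$. Then $n\,\hat{\mathsf E}[X^8;X^2>L]\le L^4e^{-2\theta}$.*

**Proof.** We first show that
$$\psi(0,\theta/2)-\psi(2\theta,\theta)\le7m.\tag{3.8}$$
If $(\theta/2)\,q(0,\theta/2)\ge m$, this follows from Lemma 1 and (2.5), because $\kappa(1+\frac12|\log(\theta/2)|)\le m+\theta m$. Otherwise, convexity in $\lambda$ gives $\psi(0,\theta/2)-\psi(0,\theta)\le m$, and (3.8) again follows from (2.5).

Let $U=\theta(X^2/2-2X)$. Then (3.8) says that $\hat{\mathsf E}e^U\le e^{7m/n}$. Hence
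$$n\,\hat{\mathsf E}(e^U-1-U)\le8m+2\theta\mu_1\le8(1+\theta)m.$$
On $\{X^2>L\}$ we have $U\ge\theta X^2/4\ge16\log m$, and so
$$e^U-1-U\ge\tfrac12e^{\theta X^2/4}\ge\tfrac12(X^2/L)^4e^{16\theta}m^{16}.$$
Combining the last two displays proves the lemma. ∎

**Proof of (2.6).** Let $D=W_1-m$ and $\sigma^2=\hat{\mathsf E}D^2$. Under $\hat{\mathsf P}$, $D$ is a sum of $n$ independent copies of the centered variable $\zeta=2X-X^2-m/n$. Since $|\zeta|\le2\max(L,X^2)$ and $q_1\le1.5m$, Lemma 3 gives
$$\sigma\le AL\sqrt m,\qquad n\,\hat{\mathsf E}|\zeta|^k\le AL^{k-2}(\sigma^2+L^2e^{-2\theta}),\quad k=3,4.\tag{3.9}$$
We have $d\mathsf P=e^{-I-\theta D}d\hat{\mathsf P}$, and $L\le64(1+m)$ when $\kappa=1$. It is therefore enough to prove that
$$\hat{\mathsf E}[e^{-\theta D};\,-A_1\le D\le AL]\ge m^{-A}.\tag{3.10}$$
Note that $\theta L\le128\log m$ if $\theta\le\log m$, and that $L\le128$ otherwise.

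If $\sigma\ge L$, the Berry–Esseen error for $D/\sigma$ is at most $A_2L/\sigma$ by (3.9), where $A_2\ge1$. Put $A_3=20A_2$.

*Case 1: $\sigma\ge A_3L$.* Each of the intervals $[0,A_3L]$ and $[-A_3L,0]$ contains $D$ with $\hat{\mathsf P}$-probability at least $L/\sigma\ge1/(A\sqrt m)$. To obtain (3.10), use the first interval if $\theta\le\log m$, and the second otherwise.

*Case 2: $\sigma<A_3L$ and $\theta\le\log m$.* By (2.3) and Chebyshev's inequality, $\hat{\mathsf P}(-1\le D\le6A_3L)\ge1/13-1/36$. This gives (3.10).

*Case 3: $\sigma<A_3L$ and $\theta>\log m$.* Now $L$ and $\sigma$ are bounded. If $\theta\sigma\le1$, then $\hat{\mathsf P}(|D|\le2/\theta)\ge3/4$, which suffices.

If $\theta\sigma>1$, then $e^{-2\theta}\le\sigma^2$, so $\hat{\mathsf E}D^4\le A\sigma^2$ by (3.9). Hölder's inequality gives $\hat{\mathsf E}|D|\ge\sigma^2/A_4$. Put
$$h=4A_4+2\sigma,\qquad\chi=\mathbf 1\{-h\le D\le0\}+\tfrac12\mathbf 1\{0<D\le h\}.$$
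Then $\hat{\mathsf E}D\chi\le-\frac14\hat{\mathsf E}|D|+\sigma^2/h\le0$. Consequently,
$$\hat{\mathsf E}\chi e^{-\theta D}\ge\hat{\mathsf E}\chi(1-\theta D)\ge\hat{\mathsf E}\chi\ge3/8.$$
Since $h$ is bounded, (3.10) holds in this case too. ∎

## 4. Proof of Proposition 2

We return to the notation of the proof of Theorem 3, and take $n$ large. Choose $\delta\in(0,\beta)$ so that $g(\theta)>\Psi(0,\theta)$ for $|\theta-\beta|\le\delta$. We begin with two estimates for $(s,\lambda)=(2\theta b,\theta b^2)$. They are uniform over such $\theta$ and over $b$ in any fixed compact subset of $(0,\infty)$.

For real $\omega$,
$$\operatorname{Re}\{g(\theta+i\omega)-g(\theta)\}=-2\sigma_0^2\omega^2-\int\big\{1-\cos\big(\omega(2y-y^2)\big)\big\}e^{\theta(2y-y^2)}\nu(dy).$$
This is negative for $\omega\ne0$ and has a negative second derivative at $0$. By (2.9), for each fixed $\Omega$,
$$|\mathsf E_{s,\lambda}e^{i\omega W_b}|\le e^{-cm\omega^2},\qquad|\omega|\le\Omega.\tag{4.1}$$
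Esseen's concentration inequality, applied to the first $[n/2]$ summands of $W_b$, gives
$$\sup_w\mathsf P_{s,\lambda}(w\le W_b\le w+1\mid X_i,\ i>n/2)\le C/x.\tag{4.2}$$
This contains the first assertion of the proposition.

Next, by the choice of $\delta$ and (2.9), there is $\eta>0$ with $\psi(-\eta,\lambda)-\psi(s,\lambda)\le-\eta m$. Under $\mathsf P_{s,\lambda}$, the sequence $\exp\{(s+\eta)(S_{n-k}-S_n)+\eta k/N\}$ is therefore a supermartingale in $k$. Thus
$$\mathsf P_{s,\lambda}\Big(\max_{\ell N\le k\le n}(S_{n-k}-S_n)\ge r\Big)\le e^{-(s+\eta)r-\eta\ell},\qquad r,\ell\ge0.\tag{4.3}$$

Work now under $\tilde{\mathsf P}$, and put $Z'=(V_n^2-m)/(2x)$. By (2.9), the functions
$$\Lambda_n(\omega,v)=m^{-1}\log\tilde{\mathsf E}\exp\{i\omega W+iv(V_n^2-m)/2\}$$
converge locally uniformly with all derivatives. They vanish at the origin, as do their gradients. Hence $(W/x,Z')$ converges in law to a centered normal vector $(W_\infty,Z_\infty)$ with $\operatorname{Var}W_\infty=g''(\beta)>0$.

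By (2.9) again, $S_n-S_{n-[N]}\to_D\tilde Y_1$. Skorokhod's theorem [10, Theorem 16.14] upgrades this to weak convergence of the process $(S_n-S_{n-[uN]})_u$ to $\tilde Y$ on bounded time intervals. By (4.3), outside an event of probability $e^{-\eta\ell}$, we have $R=\max_{0\le k\le\ell N}(S_{n-k}-S_n)$. The last $[\ell N]$ steps contribute $o(1)$ in probability to $(W/x,Z')$. Letting $n\to\infty$ and then $\ell\to\infty$, we conclude that
$$(W/x,Z',R)\to_D(W_\infty,Z_\infty,R_\infty),\tag{4.4}$$
with $R_\infty$ independent of $(W_\infty,Z_\infty)$.

To localize in $W$, we use the standard device of [2, Chapter 10]. Let $h_0>0$ be continuous and integrable, with compactly supported Fourier transform; for instance, take $h_0(w)=w^{-2}\{\sin^2w+\sin^2(\pi w)\}$. For real $a,u,v$ and $h(w)=h_0(w)e^{iaw}$, Fourier inversion gives
$$x\,\tilde{\mathsf E}\,h(W)e^{ivZ'+iuR}=\frac1{2\pi}\int\hat h(\omega/x)\,\tilde{\mathsf E}e^{i\omega W/x+ivZ'+iuR}\,d\omega.\tag{4.5}$$
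On the support of the integrand,
$$m\,|\Lambda_n(\omega/x,v/x)-\Lambda_n(\omega/x,0)|\le C|v|(|\omega|+|v|).$$
Since $R$ is independent of the first $[n/2]$ steps, (4.1) shows that the integrand is bounded by $Ce^{-c\omega^2}$ for fixed $a$ and $v$.

By (4.4) and dominated convergence, (4.5) tends to
$$c_0\int h(w)\,dw\int e^{ivz}\gamma(dz)\ \mathsf Ee^{iuR_\infty}.$$
Here $c_0$ is the density of $W_\infty$ at $0$, and $\gamma$ is the law of $Z_\infty$ given $W_\infty=0$. By Lévy's continuity theorem, the finite measures $xh_0(w)\tilde{\mathsf P}(W\in dw,Z'\in dz,R\in dr)$ converge weakly. Dividing by $h_0$ gives the asserted vague convergence with $Z'$ in place of $Z$. Since $Z'=Z+Z^2/(2x)$ and $Z\ge-x$, it also holds for $Z$. ∎

## 5. Proof of Proposition 3

We first discard extreme values of $V_n$. Since $J\sim\beta m$, events of probability $O(e^{-2\beta m})$ are negligible. For a sufficiently large fixed $B$,
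$$\mathsf P(V_n\le x/B)\le e^{m+\psi(0,B^2)}=\exp\{m(1+B^\alpha\Psi(0,1)+o(1))\}\le e^{-2\beta m}.$$

Let $N_h$ be the number of $i\le n$ with $X_i>h$. As $n\mathsf P(X>h)/m\to\nu(h,\infty)$, we can fix $h$ so large that
$$\mathsf P(N_h\ge m/4)\le\{4en\mathsf P(X>h)/m\}^{m/4}\le e^{-2\beta m}.$$
If $N_h<m/4$, the terms exceeding $h$ add up to at most $xV_n/2$, by the Cauchy–Schwarz inequality. If also $M_n\ge xV_n$ and $V_n\ge Bx$, then
$$\max_k\sum_{i\le k}X_i\mathbf 1\{|X_i|\le h\}\ge Bm/2.$$
The truncated variables have mean and second moment $O(1/N)$, so $n\log\mathsf Ee^{X\mathbf 1\{|X|\le h\}}\le C_hm$. By Doob's inequality, the last event has probability at most $e^{(C_h-B/2)m}\le e^{-2\beta m}$, after enlarging $B$.

It remains to consider $x/B<V_n<Bx$. Cover this range by the events $D_j=\{|Z-j|\le1/2\}$, with $j$ an integer and $b=x/(x+j)\in[1/(2B),2B]$. On $D_j$ we use the conjugate law with this $b$ and with $\theta=\theta_n-\varepsilon(b-1)$, where $\varepsilon>0$ is small and fixed.

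The function $H_n(b)=G_n(\theta_n-\varepsilon(b-1),b)-G_n(\theta_n,1)$ satisfies $H_n(1)=H_n'(1)=0$. On $[1/(2B),2B]$ it converges in $C^2$ to
$$-\varepsilon(b-1)-b^\alpha g\big(\beta-\varepsilon(b-1)\big)=\varepsilon(b-1)(b^\alpha-1)+O\big(\varepsilon^2(b-1)^2\big).$$
For small $\varepsilon$ and large $n$, we therefore have $|\theta-\beta|\le\delta$ and $H_n(b)\ge c(b-1)^2$. Consequently,
$$mG_n(\theta,b)\ge J+cj^2.\tag{5.1}$$

With $(s,\lambda)=(2\theta b,\theta b^2)$, we have $d\mathsf P=e^{-mG_n(\theta,b)-\theta(W_b-m)}d\mathsf P_{s,\lambda}$ and
$$2b(S_k-xV_n)=W_b-m+(bV_n-x)^2+2b(S_k-S_n).$$
On $D_j$ the square is bounded, so $S_k\ge xV_n$ implies $W_b-m\ge-C-2b(S_k-S_n)$. Condition on $X_i$, $i>n/2$, and apply (4.2), (4.3) and (5.1). For every $r\ge0$,
$$\mathsf P(M_n'\ge xV_n,\ R\ge r,\ D_j)\le\frac Cx\,e^{-J-cj^2}\,\mathsf E_{s,\lambda}[e^{sR};R\ge r]\le\frac Cx\,e^{-J-cj^2-\eta r}.\tag{5.2}$$

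Finally, put $R'=\max_{n/2\le k\le n}(S_{n-k}-S_n)$. If $M_n\ge xV_n>M_n'$, then $R'\ge M_n-S_n>0$. By (4.3) with $\ell=m/2$,
$$\mathsf P(M_n\ge xV_n>M_n',\ D_j)\le Ce^{-J-cj^2}\,\mathsf E_{s,\lambda}[e^{sR'};R'\ge0]\le Ce^{-J-cj^2-\eta m/2}.\tag{5.3}$$

Sum (5.3) over all $j$. Sum (5.2) over all $j$ with $r=L$, and over $|j|\ge L-1$ with $r=0$. We obtain
$$\limsup_{n\to\infty}\ xe^J\,\mathsf P\big(\{M_n\ge xV_n\}\setminus E_L\big)\le Ce^{-\eta L}+C\sum_{|j|\ge L-1}e^{-cj^2},$$
which tends to $0$ as $L\to\infty$. ∎
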